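# A Block-Free Convergence Proof for Imbalanced Black-Box Prompt Tuning via a Dual Moreau Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning on imbalanced data can be posed as a nonconvex-concave minimax problem. The method BPT-FZG of (Zhang et al. 2025) solves it by stochastic gradient descent ascent with mixed first and zeroth-order gradients. The established way to analyze such a method cuts the iterations into blocks, freezes a dual maximizer in each block, and estimates how stale that maximizer becomes. In this paper, we prove the main convergence theorem for BPT-FZG without blocks. We take the Moreau envelope of the maximization gap in the dual variable and show, in three lines, that it satisfies a one-step inequality that telescopes. The proof gives the original bound with its original constants, for every horizon and every positive real value of the block parameter. It also shows that the prescribed large mini-batch is unnecessary.

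## Introduction

Large language models (LLMs) are often available only through queries, so a prompt for a downstream task has to be tuned without backpropagating through the model (Sun et al. 2022). When one class is rare, the area under the ROC curve (AUC) is a more useful training target than accuracy. BPT-FZG (Zhang et al. 2025) combines these two requirements. It runs stochastic gradient descent ascent (SGDA) on a saddle point form of the AUC loss and estimates the prompt gradient from function values. Theorem 1 of that paper bounds the average squared gradient of the Moreau envelope of the primal objective.

The difficulty in such a theorem is the *maximization gap*, the amount by which the dual iterate falls short of the inner maximum. The maximizer may jump when the primal variable moves slightly, so the distance to it is not a usable potential. The simplest treatment known to us is the block argument of (Lin, Jin, and Jordan 2020). The main text of (Zhang et al. 2025) does not print a proof, but its bound has the form that this argument produces, with block length $B$.

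To avoid blocks, we use a potential defined by a minimum *value*. A minimum of Lipschitz functions is Lipschitz however its minimizer jumps, so the gap can be controlled one iteration at a time.

### Main Contributions

- We replace the block argument by a single one-step inequality (Lemma 3) and obtain Theorem 1 of (Zhang et al. 2025) at full strength.
- We prove all required estimates for the gradient estimator from one Taylor expansion, without a smoothed objective. Beyond textbook facts, we cite only the formula for the gradient of a Moreau envelope.
- We show that the mean squared error term in the bound can be replaced by a bias term. The stationarity guarantee therefore holds with one sample per iteration.

## Related Works

### Nonconvex-Concave Gradient Descent Ascent

(Lin, Jin, and Jordan 2020) is the closest earlier work. Its Lemmas D.4 and D.5 control the gap using blocks of length $B\le T+1$, where $B$ divides $T+1$. (Lin, Jin, and Jordan 2025) streamlines that analysis and covers nonsmooth objectives. (Boţ and Böhm 2023) treats alternating proximal updates, also by comparison with a maximizer frozen at an earlier time. (Besbes, Gur, and Zeevi 2015) uses a similar partition of time in non-stationary stochastic optimization. (Li et al. 2026) gives Lyapunov analyses of algorithms modified by dual perturbation or smoothing. Our regularization appears only in the proof, and the algorithm is unchanged.

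### Moreau Envelopes and Zeroth-Order Estimates

(Davis and Drusvyatskiy 2019) uses the Moreau envelope as a potential for weakly convex minimization, and our primal step is their argument as adapted in the minimax works above. (Cai et al. 2025) telescopes the envelope of a fixed function to bound the regret of online gradient descent against moving proximal comparators. We apply the same principle to the maximization gap, which itself moves with the primal iterate. (Nesterov and Spokoiny 2017) is the standard source for moment bounds of the kind in Lemma 1. The step we contribute is Lemma 3.

## Methodology

**Notations.** Norms are Euclidean. The primal variable is $v=(z,a,b)\in\mathbb R^{d+2}$, where $z\in\mathbb R^d$ is the latent prompt. The dual variable $\alpha$ lies in a compact interval $\mathcal A$ with projection $\mathcal P_{\mathcal A}$. We write $\eta$ and $\gamma$ for the primal and dual step sizes and $D$ for the diameter of $\mathcal A$. These are $\eta_{\boldsymbol v}$, $\eta_\alpha$ and $D_{\mathcal A}$ in (Zhang et al. 2025).

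### Brief Review of the Saddle Point Problem

The problem is

$$\min_{v\in\mathbb R^{d+2}}\ \max_{\alpha\in\mathcal A}\ f(v,\alpha),\qquad f(v,\alpha)=\mathbb E_\xi F(v,\alpha;\xi). \tag{1}$$

For a sample $\xi=(X,y)$, let $h$ be the model's score on $X$ under the prompt encoded by $z$, and let $p=\Pr(y=1)$. The loss, which goes back to (Ying, Wen, and Lyu 2016), is

$$\begin{aligned}F={}&(1-p)(h-a)^2\mathbb I_{[y=1]}+p(h-b)^2\mathbb I_{[y=-1]}-p(1-p)\alpha^2\\&+2\alpha\big(p(1-p)+ph\,\mathbb I_{[y=-1]}-(1-p)h\,\mathbb I_{[y=1]}\big).\end{aligned} \tag{2}$$

**Remark 1.** The only feature of (2) that we use is that $f(v,\cdot)$ is concave. Our results hold for every $F$ with this property that satisfies the assumptions below. This generality matters because (2) is quadratic in $(a,b)$, so it can satisfy the Lipschitz assumption of (Zhang et al. 2025) only where $(a,b)$ is bounded.

### Brief Review of BPT-FZG

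At a state $(v,\alpha)$, the algorithm draws samples $\xi_1,\dots,\xi_m$ and directions $u_1,\dots,u_m\sim\mathcal N(0,I_d)$, independently of each other and of the past. With a smoothing parameter $\mu>0$, it forms

$$q_i=\frac{F(z+\mu u_i,a,b,\alpha;\xi_i)-F(z-\mu u_i,a,b,\alpha;\xi_i)}{2\mu},$$

$$\hat g=\frac1m\sum_{i=1}^m\big(q_iu_i,\ \nabla_{a,b}F(v,\alpha;\xi_i)\big),\qquad g=\frac1m\sum_{i=1}^m\nabla_\alpha F(v,\alpha;\xi_i). \tag{3}$$

The next state is

$$v^+=v-\eta\hat g,\qquad \alpha^+=\mathcal P_{\mathcal A}(\alpha+\gamma g). \tag{4}$$

The iterates $(v_t,\alpha_t)$ start from a possibly random point of $\mathbb R^{d+2}\times\mathcal A$.

## Convergence

We state the results here and prove them in the next section. The two assumptions are those of (Zhang et al. 2025) and are in force throughout.

**Assumption 1.** *The gradients $\nabla_vF$ and $\nabla_\alpha F$ are unbiased for $\nabla_vf$ and $\nabla_\alpha f$, and each has variance at most $\sigma^2$.*

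**Assumption 2.** *For every $\xi$, the gradient of $F(\cdot,\cdot;\xi)$ is $\ell$-Lipschitz, and $F(\cdot,\alpha;\xi)$ is $L$-Lipschitz for every $\alpha\in\mathcal A$.*

**Definition 1.** *The primal objective and its Moreau envelope $M=\Phi_{1/2\ell}$ are*

$$\Phi(v)=\max_{\alpha\in\mathcal A}f(v,\alpha),\qquad M(v)=\min_w\big\{\Phi(w)+\ell\|w-v\|^2\big\}.$$

**Proposition 1.** *The function $f$ is $\ell$-smooth, $\Phi+\frac\ell2\|\cdot\|^2$ is convex, and $f(\cdot,\alpha)$, $\Phi$ and $M$ are $L$-Lipschitz.*

We use one standard result (Davis and Drusvyatskiy 2019, Lemma 2.2). If $\Phi$ is finite and $\Phi+\frac\ell2\|\cdot\|^2$ is convex, then $M$ is continuously differentiable and

$$\nabla M(v)=2\ell(v-w), \tag{5}$$

where $w$ is the unique minimizer defining $M(v)$.

We now introduce a second envelope, this time in the dual variable.

**Definition 2.** *For a real number $B>0$, the gap and the dual envelope are*

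$$\delta(v,\alpha)=\Phi(v)-f(v,\alpha),\qquad W(v,\alpha)=\min_{\beta\in\mathcal A}\Big\{B\,\delta(v,\beta)+\frac{|\alpha-\beta|^2}{2\gamma}\Big\}.$$

The gap is nonnegative and vanishes at a maximizer of $f(v,\cdot)$. Hence

$$0\le W\le \frac{D^2}{2\gamma}. \tag{6}$$

The constants $B_1,B_2,B_3$ below are those of (Zhang et al. 2025), and $B_0\le B_2$ is an additional one:

$$B_0=\frac{\mu^2\ell^2(d+2)^3}{4},\qquad B_1=(d+1)L,\qquad B_3=(2d+9)L^2+\frac{\mu^2\ell^2(d+6)^3}{2},$$

$$B_2=\frac{2(d+4)L^2}{m}+\frac{\mu^2\ell^2(d+6)^3}{2m}+\frac{\mu^2\ell^2(d+3)^3}{4}+\frac{\sigma^2}{m}.$$

In the three lemmas, the state $(v,\alpha)$ is fixed and expectations are over one step of (4). The first two are of a standard kind.

**Lemma 1.** *The estimator (3) satisfies*

$$\|\mathbb E\hat g-\nabla_vf\|^2\le B_0,\quad \mathbb E\|\hat g\|\le B_1,\quad \mathbb E\|\hat g-\nabla_vf\|^2\le B_2,\quad \mathbb E\|\hat g\|^2\le B_3.$$

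**Lemma 2.** *Let $\gamma\le1/(2\ell)$, $\theta\in(0,1)$ and $\beta\in\mathcal A$. Then*

$$\mathbb EM(v^+)\le M(v)-\frac{(1-\theta)\eta}{2}\|\nabla M(v)\|^2+2\ell\eta\,\delta(v,\alpha)+\frac{\eta B_0}{2\theta}+\ell\eta^2B_3, \tag{7}$$

$$\mathbb E\Big[\delta(v,\alpha^+)+\frac{|\alpha^+-\beta|^2}{2\gamma}\Big]\le\delta(v,\beta)+\frac{|\alpha-\beta|^2}{2\gamma}+\gamma\sigma^2. \tag{8}$$

The third lemma takes the place of the block argument.

**Lemma 3.** *If $\gamma\le1/(2\ell)$, then*

$$\mathbb E\big[(\delta+W)(v^+,\alpha^+)\big]\le W(v,\alpha)+\frac{D^2}{2B\gamma}+\gamma\sigma^2+2\eta L(B+1)B_1. \tag{9}$$

Let $\widehat\Delta_\Phi=\mathbb E[M(v_0)-\inf M]$ and $\widehat\Delta_0=\mathbb E\,\delta(v_0,\alpha_0)$. We take both to be finite, since otherwise there is nothing to prove. The original theorem leaves the ranges of $B$ and $c$ implicit. We allow all values for which its denominators are positive.

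**Theorem 1** (Theorem 1 of Zhang et al. 2025). *Let $\eta>0$ and $0<\gamma\le1/(2\ell)$. For every integer $T\ge0$, every real $B>0$ and every $c\in(0,\ell\eta)$, the quantity $G=\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla\Phi_{1/2\ell}(v_t)\|^2$ satisfies*

$$\begin{aligned}G\le{}&\frac{4\widehat\Delta_\Phi}{(\eta-c/\ell)(T+1)}+\frac{8\eta\ell}{\eta-c/\ell}\Big(\eta L(B+1)B_1+\frac{D^2}{2B\gamma}+\gamma\sigma^2\Big)\\&+\frac{8\eta\ell\widehat\Delta_0}{(\eta-c/\ell)(T+1)}+\frac{4\eta^2\ell B_2}{c(\eta-c/\ell)}+\frac{4\eta^2\ell B_3}{\eta-c/\ell}.\end{aligned} \tag{10}$$

We prove (10) with the smaller constant $B_0/4$ in place of $B_2$. This has the following consequence.

**Corollary 1.** *Given $\epsilon>0$, choose*

$$\mu=\frac{\epsilon}{2\ell(d+3)^{3/2}},\quad\gamma=\min\Big\{\frac1{2\ell},\frac{\epsilon^2}{128\ell\sigma^2}\Big\},\quad\eta=\min\Big\{\frac{\epsilon^2}{64\ell B_3},\frac{\gamma\epsilon^4}{65536\,\ell^2D^2LB_1}\Big\}.$$

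*If $T\ge\max\{32\widehat\Delta_\Phi/(\eta\epsilon^2),\,64\ell\widehat\Delta_0/\epsilon^2\}$, then $G\le\epsilon^2$ for every batch size $m\ge1$.*

**Remark 2.** Corollary 1 of (Zhang et al. 2025) has the same $\mu,\gamma,\eta$ but takes $m$ of order $\epsilon^{-2}$. It prints a minimum in the choice of $T$. A maximum is needed, since otherwise $\widehat\Delta_0=0$ would allow $T=0$ from any $v_0$.

## Proofs

### Standard Estimates

**Proof of Proposition 1.** Averaging over $\xi$ preserves Assumption 2. Thus each $f(\cdot,\alpha)$ is $L$-Lipschitz and becomes convex after adding $\frac\ell2\|\cdot\|^2$. Both properties pass to the maximum $\Phi$. Finally, $M(v)=\min_x\{\Phi(v+x)+\ell\|x\|^2\}$ is a minimum of $L$-Lipschitz functions of $v$. ∎

**Proof of Lemma 1.** Let $Y=(qu,\nabla_{a,b}F)$ be one summand of $\hat g$. The Lipschitz bound $|q|\le L\|u\|$ gives $\mathbb E\|Y\|\le L\,\mathbb E\|u\|^2+L=B_1$.

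By smoothness, $q=\langle\nabla_zF,u\rangle+r$ with $|r|\le\frac{\mu\ell}2\|u\|^2$. Write $Y=Y_1+Y_2$, where $Y_2=(ru,0,0)$. The Gaussian identities

$$\mathbb E\,uu^\top=I,\qquad\mathbb E\big[\langle x,u\rangle^2\|u\|^2\big]=(d+2)\|x\|^2,\qquad\mathbb E\|u\|^6=d(d+2)(d+4)\le(d+2)^3$$

give, respectively,

$$\mathbb EY_1=\nabla_vf,\qquad\mathbb E\|Y_1\|^2\le(d+2)L^2,\qquad\mathbb E\|Y_2\|^2\le B_0.$$

So the squared bias $\|\mathbb EY_2\|^2$ is at most $B_0$, and $\mathbb E\|Y\|^2\le2(d+2)L^2+2B_0\le B_3$. These bounds and the first moment bound pass to the average $\hat g$ by convexity. By independence,

$$\mathbb E\|\hat g-\nabla_vf\|^2\le B_0+\frac{2(d+2)L^2+2B_0}{m}\le B_2.\qquad∎$$

**Proof of Lemma 2.** Recall that if $x^*$ minimizes a $\rho$-strongly convex function $\phi$ over a convex set, then on that set

$$\phi(x)\ge\phi(x^*)+\tfrac\rho2\|x-x^*\|^2. \tag{11}$$

*Descent.* Let $w$ attain $M(v)$, and put $s=\nabla M(v)=2\ell(v-w)$. Using $w$ as a candidate for $M(v^+)$ gives

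$$M(v^+)\le\Phi(w)+\ell\|v-w-\eta\hat g\|^2=M(v)-\eta\langle s,\hat g\rangle+\ell\eta^2\|\hat g\|^2. \tag{12}$$

Apply (11) to $\Phi+\ell\|\cdot-v\|^2$ with $\rho=\ell$, and then use $\Phi(w)\ge f(w,\alpha)$ and smoothness:

$$\Phi(v)\ge\Phi(w)+\tfrac{3\ell}2\|v-w\|^2\ge f(v,\alpha)-\langle\nabla_vf(v,\alpha),v-w\rangle+\ell\|v-w\|^2.$$

Multiplied by $2\ell$, this says $\langle s,\nabla_vf\rangle\ge\frac12\|s\|^2-2\ell\,\delta(v,\alpha)$. Young's inequality and Lemma 1 give $\langle s,\mathbb E\hat g-\nabla_vf\rangle\ge-\frac\theta2\|s\|^2-\frac{B_0}{2\theta}$. Substituting both into the expectation of (12) yields (7).

*Ascent.* The point $\alpha^+$ minimizes $x\mapsto|x-\alpha|^2/(2\gamma)-gx$ over $\mathcal A$. By (11) with $\rho=1/\gamma$,

$$g(\beta-\alpha^+)\le\frac{|\alpha-\beta|^2-|\alpha^+-\beta|^2-|\alpha^+-\alpha|^2}{2\gamma}. \tag{13}$$

Put $e=g-\nabla_\alpha f(v,\alpha)$. Expanding at $\alpha$, bound $f(v,\beta)$ above by concavity and $f(v,\alpha^+)$ below by smoothness:

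$$\begin{aligned}\delta(v,\alpha^+)-\delta(v,\beta)&\le(g-e)(\beta-\alpha^+)+\tfrac\ell2|\alpha^+-\alpha|^2\\&\le g(\beta-\alpha^+)+e(\alpha-\beta)+\gamma e^2+\frac{|\alpha^+-\alpha|^2}{2\gamma}.\end{aligned}$$

The second line uses $e(\alpha^+-\alpha)\le\gamma e^2+|\alpha^+-\alpha|^2/(4\gamma)$ and $\ell/2\le1/(4\gamma)$. Insert (13) and take expectations. Since $\mathbb Ee=0$ and $\mathbb Ee^2\le\sigma^2$, we obtain (8). ∎

### Controlling the Gap without Blocks

**Proof of Lemma 3.** Let $\beta$ attain $W(v,\alpha)$. Use it as a candidate for $W(v,\alpha^+)$ and apply (8):

$$\begin{aligned}\mathbb E\big[(\delta+W)(v,\alpha^+)\big]&\le B\,\delta(v,\beta)+\mathbb E\Big[\delta(v,\alpha^+)+\frac{|\alpha^+-\beta|^2}{2\gamma}\Big]\\&\le W(v,\alpha)+\delta(v,\beta)+\gamma\sigma^2\\&\le W(v,\alpha)+\frac{D^2}{2B\gamma}+\gamma\sigma^2.\end{aligned}$$

The last line follows from $B\,\delta(v,\beta)\le W(v,\alpha)$ and (6).

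As functions of $v$, the gap $\delta$ is $2L$-Lipschitz and hence $W$ is $2BL$-Lipschitz. Replacing $v$ by $v^+$ on the left therefore adds at most $2(B+1)L\,\mathbb E\|\eta\hat g\|\le2\eta L(B+1)B_1$. ∎

**Proof of Theorem 1.** Put

$$N=T+1,\qquad\theta=\frac c{\ell\eta}\in(0,1),\qquad R=\eta L(B+1)B_1+\frac{D^2}{2B\gamma}+\gamma\sigma^2.$$

Since $\eta-c/\ell=(1-\theta)\eta$, inequality (10) with $B_0/4$ in place of $B_2$ reads

$$(1-\theta)G\le\frac{4\widehat\Delta_\Phi}{\eta N}+8\ell R+\frac{8\ell\widehat\Delta_0}{N}+\frac{B_0}\theta+4\ell\eta B_3. \tag{14}$$

We apply the lemmas conditionally on each $(v_t,\alpha_t)$.

Suppose first that $B\le N$. Sum (9) over $t=0,\dots,T-1$. The terms in $W$ telescope, so by (6),

$$\frac1N\sum_{t=0}^T\mathbb E\,\delta(v_t,\alpha_t)\le\frac{\widehat\Delta_0}N+\frac{D^2}{2N\gamma}+\frac{D^2}{2B\gamma}+\gamma\sigma^2+2\eta L(B+1)B_1\le\frac{\widehat\Delta_0}N+2R.$$

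Now sum (7) over $t=0,\dots,T$, defining $v_{T+1}$ by one further step, and divide by $\eta N/2$:

$$(1-\theta)G\le\frac{2\widehat\Delta_\Phi}{\eta N}+4\ell\Big(\frac{\widehat\Delta_0}N+2R\Big)+\frac{B_0}\theta+2\ell\eta B_3.$$

This implies (14), and it covers every value that a block length can take.

For the remaining values $B>N$, the dual variable plays no role. We show $G\le4\widehat\Delta_\Phi/(\eta N)+4\ell R$, which implies (14). If $\ell\eta N>1$, then $G\le L^2\le\ell\eta NLB_1\le\ell R$, because $M$ is $L$-Lipschitz. If $\ell\eta N\le1$, use (5) and $\Phi\ge M$ to get

$$\|\nabla M(v)\|^2=4\ell\big(M(v)-\Phi(w)\big)\le4\ell\big(M(v)-\inf M\big).$$

Each step increases $\mathbb EM$ by at most $\eta LB_1$. Hence $G\le4\ell(\widehat\Delta_\Phi+N\eta LB_1)\le4\widehat\Delta_\Phi/(\eta N)+4\ell R$. ∎

**Proof of Corollary 1.** In (14), take $\theta=1/4$ and $B=\frac D2(\eta\gamma LB_1)^{-1/2}$. Since $2LB_1\le B_3$,

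$$8\ell R=12\ell D\sqrt{\eta LB_1/\gamma}+8\ell\eta LB_1+8\ell\gamma\sigma^2\le(3+4+4)\frac{\epsilon^2}{64}.$$

The five terms on the right of (14) are thus at most $8$, $11$, $8$, $16$ and $4$ times $\epsilon^2/64$. Therefore $G\le\frac43\cdot\frac{47}{64}\epsilon^2<\epsilon^2$. ∎

### Comparison with the Block Argument

Both proofs start from one-step inequalities like (7) and (8). From there, the argument of (Lin, Jin, and Jordan 2020) takes four further steps:

1. It compares the maximizers at two times $s\le t$ through the drift $\|v_t-v_s\|$.
2. It sums the resulting two-index inequality inside each block.
3. It sums over the blocks, assuming that $B$ divides $T+1$.
4. It separately bounds the leftover term $f(v_{T+1},\alpha_{T+1})-f(v_0,\alpha_0)$.

Lemma 3 and one telescoping sum replace all four. They also give each term of $R$ a one-step meaning: $D^2/(2B\gamma)$ bounds the gap of the comparator, $\gamma\sigma^2$ is the dual noise, and $\eta L(B+1)B_1$ measures how much a primal step can change $\delta+W$.

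## Conclusion

We proved the convergence theorem for BPT-FZG by telescoping two Moreau envelopes, one for the primal objective and one for the maximization gap. The second envelope turns the block length into a real weight and removes the partition of time from the analysis. The proof retains the original constants and iteration count, and it shows that a batch of size one suffices.

## References

Besbes, O.; Gur, Y.; and Zeevi, A. 2015. Non-stationary stochastic optimization. *Operations Research*, 63(5): 1227–1244.

Boţ, R. I.; and Böhm, A. 2023. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM Journal on Optimization*, 33(3). arXiv:2007.13605.

Cai, Y.; Daskalakis, C.; Luo, H.; Wei, C.-Y.; and Zheng, W. 2025. Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games. *arXiv preprint arXiv:2511.01852*.

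Davis, D.; and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1): 207–239.

Li, J.; Nagarajan, M.; Pan, S.; and Zhang, N. 2026. Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization. *arXiv preprint arXiv:2602.14185*.

Lin, T.; Jin, C.; and Jordan, M. I. 2020. On gradient descent ascent for nonconvex-concave minimax problems. In *International Conference on Machine Learning*, 6083–6093. Lemma numbers refer to arXiv:1906.00331.

Lin, T.; Jin, C.; and Jordan, M. I. 2025. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. *Journal of Machine Learning Research*, 26: 1–45.

Nesterov, Y.; and Spokoiny, V. 2017. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2): 527–566.

Sun, T.; Shao, Y.; Qian, H.; Huang, X.; and Qiu, X. 2022. Black-box tuning for language-model-as-a-service. In *International Conference on Machine Learning*, 20841–20855.

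Ying, Y.; Wen, L.; and Lyu, S. 2016. Stochastic online AUC maximization. *Advances in Neural Information Processing Systems*, 29.

Zhang, H.; Liu, Z.; Gu, B.; and Chang, Y. 2025. Leveraging first and zeroth-order gradient to address imbalanced black-box prompt tuning via minimax optimization. In *Proceedings of the AAAI Conference on Artificial Intelligence*.
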